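# A sharp threshold for asymptotic synchrony of stable spurious states in a lightly loaded oscillator associative memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss of synchrony has been proposed as the mark of a failed recall in an oscillator associative memory. We ask how much scatter of the natural frequencies is needed before no stable spurious state can synchronize. We treat Hebbian couplings with uniformly random phase patterns, Gaussian frequencies of variance $\sigma^2$, and a sufficiently small fixed loading rate $\alpha$. We allow a detuning that vanishes as the number of oscillators grows. For spurious states uncorrelated with every pattern, we prove that the threshold is $\sigma^2\sim\frac{\pi}{4}\alpha\log\log(1/\alpha)$ as $\alpha\to0$. We also prove that for $K\alpha\le\sigma^2\le\sqrt\alpha$, with $K$ an absolute constant, no stable state with an overlap of at least $1-\sqrt\alpha$ is synchronous in this sense. Hence there is a range of $\sigma$ in which a false memory can synchronize completely, up to the vanishing detuning, while an accurately recalled one cannot.

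---

An associative memory has spurious states besides its stored patterns, and the network needs some way to tell them apart. For oscillators, synchrony is a natural candidate. In this paper we ask how large the scatter of the natural frequencies must be before every stable spurious state fails to synchronize. We answer this at small loading, for states uncorrelated with the patterns and up to a vanishing detuning.

Two lines of earlier work lead to the question. Aonishi, Kurata and Okada [1] extended Kuramoto's theory [2] to the retrieval states of a network whose equilibrium limit is Cook's model [3]. Their simulations showed a range of scatter in which retrieval states synchronize, while spurious states show only the quasi-entrainment described by Daido [4]. They left the theory of the spurious states open and later returned to them numerically [5]. For binary patterns, Yamana, Shiino and Yoshioka [6] held that extensive loading prevents complete synchronization. For fully random couplings, recent simulations [7] and a spherical model [8] suggest that scatter destroys the glass phase.

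The second line is the counting of metastable states, carried out on average for vector spins by Bray and Moore [9]. Strictly stable states have been proved to exist for spherical spins [10] and Ising spins [11,12]. We know of no such result for phase oscillators, with or without scatter. In a related vector Hopfield model, the minima studied in [13] have soft modes.

Let us consider the model of [1],
$$\dot\phi_i=\omega_i+\operatorname{Im}[\bar s_i(Cs)_i],\qquad s_i=e^{\mathrm i\phi_i},\qquad C=\Xi\Xi^*/N. \tag{1}$$
The $N\times p$ matrix $\Xi$ has independent entries $\xi_i^\mu$, uniform on the unit circle, and $p=\lfloor\alpha N\rfloor$. The $\omega_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\Xi$. The overlaps are $m=\Xi^*s/N$. The Jacobian of (1) is $-H$, where
$$H_{ij}=\lambda_i\delta_{ij}-\operatorname{Re}(\bar s_iC_{ij}s_j),\qquad \lambda_i=\operatorname{Re}[\bar s_i(Cs)_i].$$
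The matrix $H$ is symmetric and $H\mathbf 1=0$. We call a configuration *$\gamma$-stable* if $H\ge\gamma$ on $\mathbf 1^\perp$, and *$\epsilon$-synchronous* if $N^{-1}\sum_i\dot\phi_i^2\le\epsilon^2$. We put $L=\log(1/\alpha)$.

**Theorem.** *There is an absolute constant $K$ with the following property. Let $0<\kappa<\pi/4<\kappa'$, and fix $\sigma\ge0$ and $0<\alpha<\alpha_0(\kappa,\kappa')$. Each statement below holds with probability tending to one as $N\to\infty$.*

*(a) If $\sigma^2\le\kappa\alpha\log L$, then for a suitable sequence $\epsilon_N\to0$ there is an $\alpha$-stable configuration with $\max_i|\dot\phi_i|\le\epsilon_N$ and $\max_\mu|m^\mu|\le\epsilon_N$.*

*(b) If $\sigma^2\ge\kappa'\alpha\log L$, then for any given $\epsilon_N\to0$ there is no $0$-stable, $\epsilon_N$-synchronous configuration with $\max_\mu|m^\mu|\le\epsilon_N$.*

*(c) If $K\alpha\le\sigma^2\le\sqrt\alpha$, then for any given $\epsilon_N\to0$ there is no $0$-stable, $\epsilon_N$-synchronous configuration with $\max_\mu|m^\mu|\ge1-\sqrt\alpha$.*

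Since $H$ does not depend on $\omega$, the configuration in (a) is an exact, linearly stable, fully locked state once each $\omega_i$ is shifted by at most $\epsilon_N$. Conversely, an exactly locked state rotates at the mean of the $\omega_i$, which tends to zero. Parts (b) and (c) therefore cover exactly locked states, with or without such a shift.

The threshold can be understood as follows. In a spurious state the local fields are nearly complex Gaussian with variance $\pi/4$. An oscillator can lock only if its field exceeds $|\omega_i|$, and requiring this of all oscillators costs a factor $e^{-4N\sigma^2/\pi}$. Weak fields also make the landscape rough, and they provide about $L^p$ candidate states. The threshold is where these factors balance.

We prove (a) in three steps, and then turn to (b) and (c).

- First, we choose a distribution of local fields that permits locking and keeps the susceptibility below one.
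- Second, we show by two moment estimates that this distribution is realized by an approximately self-consistent state.
- Finally, we correct that state so that the error is small at every oscillator.

Throughout, $c$ and $B$ denote positive absolute constants that may change from line to line. The loading $\alpha$ is small in terms of all fixed constants, and $o(\cdot)$ refers to $N\to\infty$. We write $\xi_i$ for the $i$th row of $\Xi$ and $\xi_i\cdot v=\sum_\mu\xi_i^\mu v_\mu$. Other products of vectors are componentwise. A set of at most $\alpha^{5/4}N$ sites is called *sparse*. We use three standard facts [14,15].

- **(F1)** An $N\times p$ matrix with independent entries, each uniform on the circle or standard complex Gaussian, has norm above $t\sqrt N$ with probability at most $e^{-ct^2N}$ for $t\ge B$.
- **(F2)** With high probability, $\frac12\alpha N\|z\|^2\le\|\Xi^*z\|^2\le2\alpha N\|z\|^2$ for all $z$ with sparse support. In particular, $\|(\Xi b)_E\|^2\le2\alpha N\|b\|^2$ for every sparse $E$.
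- **(F3)** If a set of values of $\Xi$, or of $(\Xi,\omega)$, has probability $e^{-o(N)}$, then with high probability the sample lies within Euclidean distance $o(\sqrt N)$ of it.

The last fact is Gaussian concentration, since a uniform phase is a Lipschitz image of a Gaussian variable.

For a single oscillator in a field $h\ne0$, put $\lambda_\omega(h)=\sqrt{(|h|^2-\omega^2)_+}$. Let $S_\omega(h)$ be the unit complex number with the argument of $h/(\lambda_\omega(h)-\mathrm i\omega)$. For $|h|>|\omega|$ this is the stable locked phase, and
$$h=S(\lambda-\mathrm i\omega),\qquad dS=\mathrm iS\,\frac{\operatorname{Im}(\bar S\,dh)}{\lambda},\qquad d^2h=\lambda\,d\lambda\,d\arg S. \tag{2}$$
Let $h$ be complex Gaussian with $\mathbb E|h|^2=\tau$. Then $|h|>|\omega|$ with probability $e^{-\omega^2/\tau}$. Given this event, $\lambda$ has density $(2\lambda/\tau)e^{-\lambda^2/\tau}$, whatever the value of $\omega$. We denote averages over this density by $\langle\cdot\rangle$, so that
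$$\langle\lambda\rangle=\tfrac12\sqrt{\pi\tau},\qquad\langle1/(2\lambda)\rangle=\tfrac12\sqrt{\pi/\tau}. \tag{3}$$

For unit phases $s_i$ and positive numbers $\lambda_i$, define real-linear maps on $\mathbb C^p=\mathbb R^{2p}$ by
$$Vb=N^{-1/2}\operatorname{Im}(\bar s\,\Xi b),\qquad M=V^{T}\Lambda^{-1}V,\qquad\Lambda=\operatorname{diag}(\lambda_i).$$
We write $M[b]$ for the quadratic form of $M$. With $H$ built from these $s_i$ and $\lambda_i$,
$$H=\Lambda-VV^T,\qquad\operatorname{tr}M=2pU,\qquad U=\frac1N\sum_i\frac1{2\lambda_i}. \tag{4}$$
Here $U$ corresponds to the susceptibility of [1]. The matrices $M$ and $\Lambda^{-1/2}VV^T\Lambda^{-1/2}$ have the same nonzero eigenvalues. Thus $H\ge0$ implies $M\le I$. If $M\le1-x$ on a real hyperplane, with $0<x<1$, then the second smallest eigenvalue of $H$ is at least $x\min_i\lambda_i$.

Our upper bounds on moments rest on a multiplicative form of Lindeberg's replacement method.

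**Lemma 1.** *Let $v^1,v^2\in\mathbb C^p$ have bounded norms, and let $T_i=(\xi_i\cdot v^1,\xi_i\cdot v^2)$ converge in law to $T^\infty$. Let $J=\{\mu:\max_l|v^l_\mu|>N^{-1/4}\}$. Let $P$ be the orthogonal projection onto the vectors that vanish on $J$ and are orthogonal to $v^1,v^2$.*

*Let $F_i\ge0$ and $s_i^1,\dots,s_i^n$, with $n\le2$ and $|s_i^j|=1$, be functions of $T_i$ from a fixed finite list, almost surely continuous at $T^\infty$. Assume $\sup_N\mathbb EF_i^2<\infty$ and $\mathbb EF_i(T^\infty)>0$. Then for fixed $\beta\ge0$,*
$$\mathbb E\Big[\prod_iF_i\;e^{-\frac\beta N\sum_j\|P\Xi^*s^j\|^2}\Big]\le e^{o(N)}\,\mathbb E^\infty\Big[\prod_iF_i\;\det(I+\beta\Gamma)^{-p}\Big]. \tag{5}$$
*Here $\Gamma_{jl}=(s^j)^*s^l/N$, and under $\mathbb E^\infty$ the $T_i$ are independent copies of $T^\infty$.*

*Proof.* Let $u^j$ be vectors of bounded norm in the range of $P$. We first show that $(\xi_i\cdot u^j)_j$ is asymptotically independent of $T_i$.

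Let $J'$ be the set where some $|u_\mu^j|>N^{-1/8}$. It is disjoint from $J$ and has $O(N^{1/4})$ elements, so $\|v^l_{J'}\|\to0$. Outside $J\cup J'$ all coefficients tend to zero. The corresponding sums are therefore asymptotically jointly Gaussian, and their cross-covariances tend to zero by orthogonality. The sums over $J$ and $J'$ use separate entries of $\xi_i$. This proves the claim.

Now replace the rows one at a time by $(T_i^\infty,g_i)$, where $g_i$ is a standard complex Gaussian vector independent of $T_i^\infty$. When row $k$ is replaced, put $u^j=(\beta/N)P\sum_{i\ne k}\bar\xi_is_i^j$, using the current rows. Given the other rows, row $k$ contributes the factor
$$\mathbb E\Big[F_k\exp\Big(-2\operatorname{Re}\sum_j\bar s_k^j\,\xi_k\cdot u^j-\frac{n\beta}N\|P\bar\xi_k\|^2\Big)\Big].$$
Since $P$ has rank $p-o(N)$, we have $\|P\bar\xi_k\|^2/N\to\alpha$ in probability, and likewise for $g_k$. Also $\mathbb Ee^{2\operatorname{Re}\xi_k\cdot u}\le e^{\|u\|^2}$, with equality for $g_k$. By asymptotic independence and uniform integrability, the factor is at most $1+o(1)$ times its replacement, uniformly for $\|u^j\|\le t$.

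By (F1) and Cauchy–Schwarz, the contribution of $\|u^j\|>t$ decays at an arbitrarily large exponential rate when $t$ is large. It is negligible, because the right side of (5) is at least $e^{-O(N)}$. Integrating over the $g_i$ gives (5). ∎

We obtain uniform bounds from Lemma 1 by passing to a subsequence along which the worst case converges.

We now take the first step of the proof of (a). Let $A\ge4$ be a large absolute constant, fixed below, and put
$$\lambda_0=A\sqrt{\alpha/L},\qquad d(\lambda)=\min\{1,\lambda_0(\lambda^{-1}-\alpha^{-1/4})_+\},\qquad w=\frac{1-d}{1-\langle d\rangle}.$$
The weight $w$ vanishes for $\lambda\le\lambda_0/2$ and is constant for $\lambda\ge\alpha^{1/4}$. Uniformly for $\tau\in[\frac12,1]$, direct integration gives
$$\langle d\rangle\le B\alpha^{3/4},\qquad\langle d^2\rangle\le B\lambda_0^2L,\qquad c\lambda_0L\le\langle d/\lambda\rangle\le B\lambda_0L.$$
By (3) and continuity, we can fix $\tau=\pi/4+O(\alpha^{3/4})$ with $\langle w\lambda\rangle=\tau$. With $U_*=\langle w/(2\lambda)\rangle$ we then have
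$$\tfrac34\le U_*\le1-cA\sqrt{\alpha L},\qquad\langle w\lambda^{-2}\rangle\le BL,\qquad\langle w^2\rangle\le1+BA^2\alpha. \tag{6}$$

Fix $\eta>0$. Round the frequencies toward zero to a finite symmetric grid, obtaining $\hat\omega_i$ with $\mathbb E(\omega_i-\hat\omega_i)^2\le\eta^2$. We condition on the frequencies, whose empirical averages converge almost surely. Put
$$f_i(h)=e^{\hat\omega_i^2/\tau}\,w(\lambda_{\hat\omega_i}(h)).$$
This is a bounded Lipschitz probability density with respect to the Gaussian law of variance $\tau$.

Consider trial overlaps $a$ with $\|a\|^2=\tau$ and $\|a\|_\infty\le N^{-1/2}\log N$. They form a fraction $1-o(1)$ of the sphere. For each of them set $h=\Xi a$, $s_i=S_{\hat\omega_i}(h_i)$, $\lambda_i=\lambda_{\hat\omega_i}(h_i)$ and $m=\Xi^*s/N$. With $P_a$ the projection onto the complex orthogonal complement $a^\perp$, define
$$W(a)=\prod_if_i(h_i)\,e^{-\beta N\|P_am\|^2},\qquad Z=\int W(a)\,da.$$
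Here $da$ is the uniform probability measure on the sphere, restricted to trial overlaps. We fix $\beta>0$ with $\beta\eta^2>\alpha\log(1+\beta)$.

The second step starts with a lower bound on the first moment.

**Lemma 2.** *Uniformly in $a$, $\mathbb EW(a)\ge e^{-o(N)}(1+\beta)^{-p}$.*

*Proof.* We tilt the rows successively, imitating a Brownian bridge. Put
$$R_i=N^{-1/2}P_a\sum_{k\le i}\bar\xi_ks_k,\qquad\beta_i=(\beta^{-1}+1-i/N)^{-1},$$
$$u_i=\beta_iR_{i-1}/\sqrt N,\qquad X_i=2\operatorname{Re}(\bar s_i\,\xi_i\cdot u_i).$$
Since $\beta_i-\beta_{i-1}\le\beta_i^2/N$,
$$\beta_i\|R_i\|^2-\beta_{i-1}\|R_{i-1}\|^2\le\|u_i\|^2+X_i+\alpha\beta_i. \tag{7}$$
Draw row $i$ with density $f_ie^{-X_i}/z_i$, where $z_i$ normalizes. Stop if $\|R_i\|^2>8\alpha N$ or $\|R_i\|_\infty>N^{1/4}$.

Before stopping, $u_i$ is bounded, is orthogonal to $a$, and has entries $o(1)$. The central limit theorem gives $z_i=e^{\|u_i\|^2+o(1)}$. Summing (7) and using $\sum_i\beta_i=N\log(1+\beta)+O(1)$, we obtain
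$$\mathbb EW(a)\ge e^{-o(N)}(1+\beta)^{-p}\,\mathbb P_{\rm tilt}(\text{no stop}).$$

Under $f_i$ alone the mean of $X_i$ is $o(1)$, and the factor $e^{-X_i}$ can only lower it. Thus $\|R_i\|^2+2\alpha(N-i)$ is a nonnegative supermartingale until we stop. The first stopping condition has probability at most $1/4$.

The $\mu$th coordinate of $R_i$ has increments $N^{-1/2}(\bar\xi_i^\mu-a_\mu\bar h_i/\tau)s_i$, of size $O(N^{-1/2}\log N)$. Deleting the $\mu$th terms from $\xi_i\cdot a$ and $\xi_i\cdot u_i$ makes $f_is_ie^{-X_i}$ independent of $\xi_i^\mu$, and changes it by $O(|a_\mu|+|u_{i,\mu}|)$ in $L^1$. The drift per step is therefore $O((\log N+|R_{i-1,\mu}|)/N)$. The inequalities of Azuma and Gronwall give $\|R_i\|_\infty=O(\log^2N)$ up to the stopping time, with probability $1-o(1)$. So the second stopping condition has probability $o(1)$. ∎

**Lemma 3.** *If $\sigma^2\le\kappa\alpha\log L$, then $\mathbb EZ^2\le e^{o(N)}(1+\beta)^{-2p}$.*

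*Proof.* Since $W$ is invariant under a phase rotation of $a$, we may take $q=a^*a'/\tau\ge0$. The density of $q^2$ on the full sphere is $(p-1)(1-q^2)^{p-2}$. Sequences with $q\to1$ contribute superexponentially little, so we consider a fixed limit $q<1$ and put $\delta^2=1-q^2$.

Let $(h_i,h_i')$ be independent complex Gaussian pairs with variance $\tau$ and correlation $q$. Let $\tilde{\mathbb E}$ denote expectation after tilting each pair by $f_i(h_i)f_i(h_i')$ and normalizing. Put
$$\Delta(q)=\lim\frac1N\sum_i\log\mathbb E[f_i(h_i)f_i(h_i')],\qquad Q=\frac1N\sum_is_i\bar s_i',\qquad D=\frac{1-|Q|^2}{\delta^2}.$$
We apply Lemma 1 with $\det(I+\beta\Gamma)\ge(1+\beta)^2(1-|Q|^2)$. It then suffices to prove
$$\Delta(q)+\limsup\frac1N\log\tilde{\mathbb E}D^{-p}\le0. \tag{8}$$

We first bound $\Delta$. The Hermite expansion of the even function $f_i$ gives $\mathbb E[f_if_i']=1+\sum_{k\ge1}c_kq^{2k}$ with $c_k\ge0$. At $q=1$ this equals $e^{\hat\omega_i^2/\tau}\langle w^2\rangle$.

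Call a site *ordinary* if $|\hat\omega_i|\le\alpha^{3/8}$. At least half of the sites are ordinary, and by the Gaussian tail of $\omega$ the others contribute at most $q^2\alpha^2$ to $\Delta$. At an ordinary site, $f_i$ is a constant in $[1,2]$ minus a nonnegative function of mean at most $B\alpha^{3/4}$, supported in $|h|\le2\alpha^{1/4}$. The conditional density of $h_i'$ is at most $B/\delta^2$, so $\mathbb E[f_if_i']-1\le B\alpha^{3/2}/\delta^2$. Since $(\mathbb E[f_if_i']-1)/q^2$ increases with $q$, we conclude that
$$\Delta(q)\le\min\{\sigma^2/\tau+BA^2\alpha,\;Bq^2\alpha^{3/2}/\delta^2\}. \tag{9}$$

Next we bound $D$ from below. Put $Y_i(\vartheta)=|s_i-e^{\mathrm i\vartheta}s_i'|^2/\delta^2$, and let $\bar Y(\vartheta)$ be its average over the sites. Then $D\ge\frac12\min_\vartheta\bar Y(\vartheta)$. The function $\bar Y^{1/2}$ is $\delta^{-1}$-Lipschitz. Hence $D\le t$ implies $\bar Y\le4t$ at one of $B(1+\delta^{-1}t^{-1/2})$ fixed angles.

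The event $Y_i\le t$ confines $\arg s_i'$ to an arc of length at most $\pi\delta\sqrt t$. Integrate the Gaussian density of $h_i'$ in the coordinates (2), using $\lambda'\le|h_i|+|h_i'-qh_i|$. Before tilting, this gives
$$\mathbb P\big(|h_i'|>|\hat\omega_i|,\;Y_i\le t\;\big|\;h_i\big)\le B\sqrt t\,(|h_i|+\delta). \tag{10}$$
Thus $\tilde{\mathbb P}(Y_i\le t)\le B\sqrt t$ at ordinary sites. If $\bar Y\le4t$, at least $N/4$ ordinary sites have $Y_i\le16t$. It follows that $\tilde{\mathbb P}(D\le t)\le\delta^{-1}(Bt)^{N/9}$ for small $t$. Summing over dyadic $t$, we find an absolute $t_0>0$ such that, for large $N$,
$$\tilde{\mathbb E}[D^{-p};\,D\le t_0]\le e^{-N}. \tag{11}$$

Suppose first that $\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Put $\delta_*=\max(\delta,\alpha^{1/8})$. For $1\le t\le1/\delta_*$, consider an ordinary site with $\rho\le|h_i|\le2\rho$, where $\rho=c/\sqrt t\ge\max(\delta,4\alpha^{1/4})$. For small $c$, the bound (10) is at most $1/4$. With conditional probability at least $1/2$ we have $|h_i'|\ge q|h_i|$, and then $f_if_i'\ge1$. Hence $\tilde{\mathbb P}(Y_i>t)\ge c/t$, and
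$$\tilde{\mathbb E}\min(Y_i,1/\delta_*)\ge c\log(1/\delta_*).$$
By the Chernoff bound, $D\ge c\log(1/\delta_*)$ except with probability $e^{-c\alpha^{1/8}N}$. Together with (11), this gives
$$\tilde{\mathbb E}D^{-p}\le e^{o(N)}\,[c\log(1/\delta_*)]^{-p}.$$
If $\delta\le\alpha^{1/8}$, the left side of (8) is therefore at most $(\kappa/\tau-1)\alpha\log L+BA^2\alpha$, which is negative. If $\alpha^{1/8}<\delta\le\delta_0$, it is at most $B\alpha^{5/4}-\alpha$, provided $\delta_0$ is small enough.

It remains to treat $\delta>\delta_0$. The function $f_iS$ is odd, and by (2) its first Hermite component has squared norm $\tau+\hat\omega_i^2/\tau$. Since $\mathbb E[f_if_i']\ge1$,
$$0\le\tilde{\mathbb E}[s_i\bar s_i']\le q\,[\delta^2(\tau+\hat\omega_i^2/\tau)+q^2\,\mathbb Ef_i^2].$$
Averaging and using $1-\pi/4>1/5$, we get $\tilde{\mathbb E}Q\le(1-\nu)q$ with $\nu=\delta_0^2/5$. By convexity, $|Q|^2\le(1-\nu)q^2+|Q-\tilde{\mathbb E}Q|^2/\nu$. On $D>t_0$ it follows that
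$$\log\frac1D\le\frac{|Q|^2-q^2}{1-|Q|^2}\le-\nu q^2+B|Q-\tilde{\mathbb E}Q|^2.$$
Hoeffding's inequality gives $\tilde{\mathbb E}\exp(Bp|Q-\tilde{\mathbb E}Q|^2)=O(1)$ for small $\alpha$. By (9) and (11), the left side of (8) is at most $q^2(B\alpha^{3/2}-\nu\alpha)\le0$. ∎

We next show that almost all of the first moment comes from stable, nearly self-consistent states. Call $a$ *good* if
$$\|P_am\|\le\eta,\qquad\Big|\frac1N\sum_i\lambda_i-\tau\Big|\le\eta,\qquad\frac1N\sum_i(\lambda_i-L)_+^2\le\alpha^3, \tag{12}$$
$$M\ge\tfrac23\ \text{ on }a^\perp,\qquad M\le1-2\sqrt{\alpha L}\ \text{ on }\mathbb Ra\oplus a^\perp. \tag{13}$$
Call an event *negligible* if its contribution to $\mathbb EW(a)$ is exponentially smaller than $(1+\beta)^{-p}$, uniformly in $a$.

Failure of the first condition in (12) is negligible by the choice of $\beta$, since $\mathbb E\prod_if_i\le e^{o(N)}$. Lemma 1 with $F_i=f_ie^{\pm t\psi_i}$ transfers Chernoff bounds for sums $\sum_i\psi_i$ from the Gaussian laws tilted by $f_i$. Taking $t$ small handles the other two conditions in (12). It also shows that, outside a negligible event,
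$$M[a]/\tau=\frac1{N\tau}\sum_i\frac{\hat\omega_i^2}{\lambda_i}\le3\sigma^2+\alpha\le\sqrt{\alpha L}. \tag{14}$$

For a unit vector $b\perp a$, any limit $\zeta$ of $\xi_i\cdot b$ is independent of $h_i$, as in the proof of Lemma 1. It is rotation invariant and sub-Gaussian, with variance one. Under the tilt $f_i$, the variable $\psi_i=(\operatorname{Im}\bar s_i\zeta)^2/\lambda_i$ therefore has mean $U_*$.

For $t=\sqrt{\alpha/L}$ we have $t\psi_i\le2|\zeta|^2/A$. Thus (6) gives $\mathbb E[f_ie^{\pm t(\psi_i-U_*)}]\le e^{Bt^2L}=e^{B\alpha}$ for all large $A$. Apply Lemma 1 at each point of a $1/4$-net of the unit sphere of $a^\perp$, of size at most $9^{2p}$. Outside a negligible event we obtain
$$|M[b]-U_*|\le B\sqrt{\alpha L}\qquad\text{for all unit }b\perp a,$$
with $B$ independent of $A$. We now fix $A$ so large that (6) gives $M\le1-3\sqrt{\alpha L}$ on $a^\perp$. Then (14) and the Cauchy–Schwarz inequality give (13).

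The good part of $Z$ thus has mean at least $e^{-o(N)}(1+\beta)^{-p}$. By Lemma 3 and Cauchy–Schwarz, a good $a$ exists with probability $e^{-o(N)}$. For such an $a$ we have $a^*m=N^{-1}\sum_i(\lambda_i+\mathrm i\hat\omega_i)$, and hence $\|m-a\|\le B\eta$.

Following Frieze's use of concentration [16], we apply (F3) and keep $a,s,\lambda$ fixed while passing to the actual $\Xi$. We then let $\eta$ tend to zero slowly. With high probability we obtain a trial overlap $a$, phases $s$ and numbers $\lambda_i\ge\lambda_0/2$ such that
$$\|\Xi^*s/N-a\|=o(1),\qquad\|\Xi a-h^0\|=o(\sqrt N),\qquad h^0:=s(\lambda-\mathrm i\omega). \tag{15}$$
The last condition of (12) still holds, and (13) holds up to $o(1)$. By (4), the second smallest eigenvalue of $\Lambda-VV^T$ is at least $\sqrt{\alpha L}\,\lambda_0/2\ge2\alpha$.

The final step turns the mean-square error in (15) into a uniform one, in the spirit of Kashin representations [17]. Choose $\epsilon=\epsilon(N)\to0$ with $\|Cs-h^0\|\le\epsilon^2\sqrt N$. For real $x$ in the box $|x_i|\le\epsilon/(1+|h_i^0|)$, put $s'=se^{\mathrm ix}$ and $y=Cs'-h^0$. Let $z$ be $y$ minus its nearest point in $\{\|\cdot\|_\infty\le\epsilon\}$. Choose $x$ to minimize $\|z\|+\alpha\|x\|$. We claim that $z=0$.

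Comparison with $x=0$ shows that $\|x\|$ and $\|y\|$ are $O(\epsilon^2\sqrt N)$. Let $E$ consist of the sites where $z_i\ne0$ or $x_i$ is at an end of its interval. Then
$$|E|\le\|y\|^2/\epsilon^2+\epsilon^{-1}\sum_i|x_i|(1+|h_i^0|)=o(N).$$
Suppose $z\ne0$. The gradient of $\|z\|$ in $x$ is $\operatorname{Im}(\bar s'\,Cz)/\|z\|$. With $b=\Xi^*z/N$, minimality gives
$$\|\operatorname{Im}(\bar s'\,\Xi b)_{E^c}\|\le\alpha\|z\|. \tag{16}$$

By (F2), $\sqrt N\|b\|\ge c\sqrt\alpha\|z\|$. By (12) and (15), $\|(\Xi a)_E\|\le2\alpha^{3/2}\sqrt N$, so $|a^*b|\le B\alpha\|b\|$. The lower bound in (13) then gives $\|Vb\|\ge c\sqrt{\lambda_0}\|b\|$. Replacing $s$ by $s'$ changes $\|Vb\|$ by $o(\|b\|)$, and deleting $E$ changes it by at most $B\sqrt\alpha\|b\|$. The left side of (16) is therefore at least
$$\alpha^{1/3}\sqrt N\|b\|\ge c\alpha^{5/6}\|z\|,$$
which is a contradiction.

So $z=0$, and $|\bar s_i'(Cs')_i-(\lambda_i-\mathrm i\omega_i)|\le2\epsilon$ for every $i$. At $s'$ all velocities are at most $2\epsilon$ in size, and all overlaps are $o(1)$. The matrix $H$ at $s'$ differs from $\Lambda-VV^T$ by $o(1)$ in norm. Since it annihilates $\mathbf 1$, the configuration is $\alpha$-stable. This proves (a). ∎

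We now prove (b). The idea is that a stable synchronous state is surrounded by a large volume of approximate solutions, whereas the expected volume is small. In this proof, $O(\cdot)$ may depend on $\alpha$ and $\sigma$, but not on the small parameter $\rho>0$.

Round the frequencies to a finite grid so that $\mathbb E[(1+|\hat\omega_i|)^4(\omega_i-\hat\omega_i)^2]\le\rho^4$. Put $G(a)=\Xi^*S_{\hat\omega}(\Xi a)/N-a$.

Suppose that $s$ is a configuration of the kind described in (b), and that $\|\Xi\|\le B\sqrt N$. The diagonal of $H\ge0$ gives $\lambda_i\ge p/N\ge\alpha/2$. Also $M\le I$, and $\|m\|^2=N^{-1}\sum_i\lambda_i$ lies in $[\alpha/2,B]$.

Put $M'=(1+\sqrt\alpha)I-M$ and $u=1+\sqrt\alpha-U\in(0,2]$. By (4) and the arithmetic–geometric mean inequality, $\det M'\le u^{2p}$. The ellipsoid $\{b:\|M'b\|\le\rho\}$ thus has volume at least $(\pi^p/p!)(\rho/u)^{2p}$.

If $\lambda_\omega(h)\ge\alpha/2$, then (2) gives
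$$\Big|S(h+z)-S(h)-\mathrm iS\frac{\operatorname{Im}(\bar Sz)}\lambda\Big|=O\big((1+|\omega|)^2\min(|z|,|z|^2)\big). \tag{17}$$
This follows from Taylor's formula for $|z|\le c\alpha^2/(1+|\omega|)$, and from $|S|=1$ otherwise.

Let $b$ be uniform in the ellipsoid. Since $M'\ge\sqrt\alpha$, the fourth moment of each $\xi_i\cdot b$ is $O(\rho^4)$, and $\|b\|_\infty\le N^{-1/4}$ with probability $1-o(1)$. Expand by (17) around $\hat h=s(\lambda-\mathrm i\hat\omega)$, noting that $\Xi m-\hat h=\mathrm is(\dot\phi-\omega+\hat\omega)$. For at least half of the ellipsoid, the point $a=m+b$ satisfies $\|G(a)+(I-M)b\|=O(\rho^2)$. Since $\|(I-M)b\|\le\rho$, it follows that
$$\|G(a)\|\le2\rho,\qquad\|\Xi a-\hat h\|=O(\rho)\sqrt N,\qquad\frac1N\sum_i\lambda_i=\|a\|^2+O(\rho). \tag{18}$$
These points lie in $\mathcal A=\{\alpha/4\le\|a\|^2\le B,\ \|a\|_\infty\le\epsilon_N+N^{-1/4}\}$.

For any $a$, let $u(a)$ be the supremum of $(1+\sqrt\alpha-U)_+$ over all phases $s$ and numbers $\lambda_i\ge\alpha/2$ satisfying (18), with the same implied constants. Put $u(a)=0$ if there are none. We have shown that
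$$\int_{\mathcal A}(u(a)/\rho)^{2p}\,d^{2p}a\ge\frac{\pi^p}{2\,p!}.$$
The volume of $\mathcal A$ is at most $B^p\pi^p/p!$. By Markov's inequality, it suffices to prove
$$\limsup\frac1N\log\mathbb E(u(a)/\rho)^{2p}\le-c'\alpha\log L \tag{19}$$
along every sequence in $\mathcal A$ with $\|a\|^2\to\tau$, where $c'>0$ depends only on $\kappa'$.

Put $\nu=\min\{0.1,(\kappa'-\pi/4)/2\}$. Suppose first that $|\tau-\pi/4|\le\nu$. Let $t=\sqrt{\alpha/L}$ and $\chi(\lambda)=t(2\lambda/\tau-1/\lambda)$. By (3), $\langle\chi\rangle=0$. Using $e^x\le1+x+\min(x^2,|x|)$ for $x\le0$ and $e^x\le1+x+x^2e^x$ for $x\ge0$, we get
$$\langle e^\chi\rangle\le1+Bt^2\log(1/t)\le1+B\alpha.$$
The inequality $\log x\le x$ gives $\alpha\log(u^2/\alpha)\le\alpha\log L+2tu$. Hence (18) implies
$$p\log(u^2/\alpha)\le N(e_0+O(\rho))+\sum_i\chi(\lambda_i), \tag{20}$$
with $e_0=\alpha\log L+2\alpha$.

Suppose instead that $|\tau-\pi/4|>\nu$. Take $\chi(\lambda)=\vartheta(\lambda-\tau)/\sqrt\tau$, where $|\vartheta|$ is small depending on $\nu$ and $\vartheta$ has the sign of $\tau-\pi/4$. Then $\log\langle e^\chi\rangle\le-c''$, with $c''>0$ depending only on $\nu$. Now (20) holds with $e_0=\alpha\log(4/\alpha)$.

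In either case choose a Lipschitz function $\tilde\chi$ that equals $-\ell$ on $[0,\alpha/4]$, is at most $\chi$ on $[\alpha/4,\alpha/2]$, and equals $\chi$ beyond. Put $F_i(h)=\exp\tilde\chi(\lambda_{\hat\omega_i}(h))$. For Gaussian $h$ of variance $\tau$,
$$\mathbb EF_i\le e^{-\ell}+e^{-\hat\omega_i^2/\tau}\langle e^\chi\rangle.$$
For fixed $\ell$, the function $\log F_i$ has Lipschitz constant $O(1+|\hat\omega_i|)$. By (18), we may therefore replace $\chi(\lambda_i)$ in (20) by $\log F_i((\Xi a)_i)$.

Apply Lemma 1 with $v^1=a$, $v^2=0$ and $\beta=\alpha/\rho^2$. On (18), the exponential factor on the left of (5) is at least $e^{-4\alpha N}$. The determinant factor on the right is at most $(\rho^2/\alpha)^p$. Choose $\ell$ large and then $\rho$ small, both uniformly in $\tau\in[\alpha/4,B]$. The left side of (19) is then at most
$$e_0+\log\langle e^\chi\rangle-\sigma^2/\tau+5\alpha.$$
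In the first case this is at most $(1-\kappa'/\tau)\alpha\log L+B\alpha$. In the second it is at most $-c''/2$. Both bounds give (19), which proves (b). ∎

Next we prove (c), by comparing the retrieval state with the unique solution of a truncated problem. It suffices to show that the event for the first pattern has probability at most $N^{-2}$ for large $N$. Suppose this fails along a subsequence. By (F3), with probability tending to one along it, there are phases $s$ and numbers $\lambda_i\ge0$ with
$$\|\Xi m-h^0\|=o(\sqrt N),\qquad h^0=s(\lambda-\mathrm i\omega),\qquad|m^1|\ge1-2\sqrt\alpha.$$
After a change of gauge and a rotation, we may assume $\xi_i^1=1$ and $m^1>0$. Then $\|s-\mathbf 1\|^2\le4\sqrt\alpha N$.

Besides (F1) and (F2), the following hold with high probability:

- $\|\Xi^*\mathbf 1/N-e_1\|\le2\sqrt\alpha$;
- $\|\operatorname{Im}\Xi b\|^2\le0.6N\|b\|^2$ whenever $\operatorname{Im}b_1=0$, by the sample covariance bound in [14];
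- $\|\omega\|\le2\sigma\sqrt N$, and at most $\alpha^2N$ sites have $|\omega_i|>\alpha^{1/20}$.

Call such a sample *regular*. Then $m$ lies in the ball $\mathcal B=\{a:\operatorname{Im}a_1=0,\ \|a-e_1\|\le\alpha^{1/5}\}$. For $a\in\mathcal B$, let $E(a)$ be the set where $|(\Xi a)_i-1|$ or $|\omega_i|$ exceeds $\alpha^{1/20}$. Applying (F2) to $a-e_1$ gives $|E(a)|\le\alpha^{5/4}N/3$.

Define
$$\tilde S_\omega(h)=\frac h{\max(\lambda_\omega(h),10\alpha)-\mathrm i\omega},\qquad\mathcal T(a)=\Pi\,\Xi^*\tilde S_\omega(\Xi a)/N,$$
where $\Pi$ removes the imaginary part of the first coordinate. By (2), $\tilde S$ is $(10\alpha)^{-1}$-Lipschitz, and $|\tilde S|\le1$.

For $a,a'\in\mathcal B$, at sites outside $E(a)\cup E(a')$ we have
$$\tilde S(h)-\tilde S(h')=\mathrm i\operatorname{Im}(h-h')+O(\alpha^{1/20})|h-h'|.$$
By (F2), the remaining sites add at most $0.2+2\alpha$ to the Lipschitz constant of $\mathcal T$. That constant is therefore at most $0.9$. Also $\|\mathcal T(e_1)-e_1\|\le B\alpha^{1/4}$. Hence $\mathcal T$ maps $\mathcal B$ into itself and has a unique fixed point $a^\circ$ there. Put $h^\circ=\Xi a^\circ$.

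Let $\mathcal D=\{i:\lambda_i<10\alpha\}$. This set lies in $E(m)$, apart from $o(N)$ sites. Outside it, $s_i=\tilde S_{\omega_i}(h_i^0)$. Consequently,
$$\|m-a^\circ\|\le10\|m-\mathcal T(m)\|\le B\sqrt{\alpha|\mathcal D|/N}+o(1).$$
For every sparse $E$, it follows that
$$\|(h^0-h^\circ)_E\|^2\le B\alpha^2|\mathcal D|+o(N). \tag{21}$$

Let $t$ be a large absolute multiple of $\alpha$, and put $E_\pm=\{i:|h_i^\circ|<|\omega_i|\pm t\}\subset E(a^\circ)$. On the disjoint sets $\mathcal D\setminus E_+$ and $E_-$ we have $|h_i^0-h_i^\circ|\ge t/2$. Thus (21) gives $|\mathcal D\setminus E_+|+|E_-|\le|\mathcal D|/20+o(N)$, and hence
$$|E_-|\le|E_+|/19+o(N). \tag{22}$$

We show that (22) is impossible. Let $x_i$ be the value of $|h_i^\circ|$ when $\omega_i$ is set to zero, with $x_i=\infty$ if that modified sample is not regular. Then $x_i$ is independent of $\omega_i$. Setting $\omega_i=0$ changes $\mathcal T$ by at most $2\sqrt p/N$, so $\big|x_i-|h_i^\circ|\big|\le20\alpha$ on regular samples. Put $\Theta(x)=\mathbb P(|\omega_i|>x)$ and $t'=t+20\alpha$. Taking expectations in (22) gives
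$$\sum_i\mathbb E\,\Theta(x_i+t')\le\frac1{19}\sum_i\mathbb E\,\Theta(x_i-t')+o(N). \tag{23}$$

The logarithmic derivative of $\Theta$ is at most $5/\sigma^2$ in size for $x\le4$. Since $\sigma^2\ge K\alpha$ with $K$ large, $\Theta(x-t')\le2\Theta(x+t')$ for $x\le3$. For $x>3$ we have $\Theta(x-t')\le\Theta(2+t')$.

On regular samples at least $0.9N$ of the $x_i$ are at most $2$. The left side of (23) is therefore at least $\frac12N\Theta(2+t')$, which is of order $N$. It follows that the sum on the right is at most four times the sum on the left. This contradicts (23) and proves (c). ∎

We close by comparing the theorem with the simulations of [1]. Above the threshold, part (b) confirms at small loading that no stable state uncorrelated with the patterns can synchronize completely. In the range $K\alpha\le\sigma^2\le\kappa\alpha\log L$, which is nonempty for small $\alpha$, parts (a) and (c) reverse the expected roles. There a spurious state can lock every oscillator, up to a vanishing detuning, and an accurate retrieval state cannot.

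This does not contradict the simulations. Our constant $\alpha_0$ is very small, and we do not show that the states in (a) are reached from typical initial conditions. In Ising and spherical spin glasses, strictly stable states are known to be hard to find [18], and the same may be true here. We have also not removed the vanishing shift of the frequencies needed for exact locking in (a), nor treated overlaps between those covered by (b) and (c).

For the use of synchrony as a signal of successful recall, the conclusion is that scatter must exceed a definite level, set by the loading, before it rules out these false memories. Below that level the signal can be reliable only if the dynamics avoids them.
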